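# On the Global Convergence of the Argaez–Tapia Linesearch Interior-Point Newton Method: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work we simplify and correct the convergence theory for the interior-point Newton method of Argaez and Tapia. Their inner loop theorem asserts that a limit point at which the Jacobian is continuous and nonsingular is quasi-central. As printed it is false, because the iterates can cycle. Under standard safeguards on the parameters, we give a short proof in each of two settings: the steps tend to zero, or the merit function is bounded below on the iterates and the multiplier updates raise it by a finite total amount. The second setting contains the premises of the original argument. We also prove, without using the linesearch, that if the perturbation parameter tends to zero and the whole iteration sequence converges to a point where the Jacobian is continuous and nonsingular, then that point is a KKT point.

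**Key words:** Interior-Point Method, Augmented Lagrangian, Quasi-Central Path, Global Convergence.

## 1 Introduction

Argaez and Tapia [1] globalize the primal-dual Newton method of El-Bakry, Tapia, Tsuchiya and Zhang [5] by means of two loops. The inner loop holds the perturbation parameter fixed and backtracks on a modified augmented Lagrangian. The outer loop drives the parameter to zero. Their Theorem 6.1 states that a limit point of the inner loop is quasi-central whenever the Jacobian is continuous and nonsingular there. A second theorem concludes that the complete method reaches a Karush-Kuhn-Tucker (KKT) point.

The proof of Theorem 6.1 in [1], the only one known to us, separates bounded from unbounded penalty thresholds and then invokes the steplength theory of Ortega and Rheinboldt [7]. For this it treats the merit function as one fixed function that is bounded below. However, the merit function contains the equality multiplier, which changes after every linesearch. We show that this change can undo the decrease just obtained, so that the printed statement is false.

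We therefore prove the theorem under the premises that the original argument uses, and also for the unmodified algorithm whenever its steps tend to zero. Both results follow from one observation: after a rescaling, the merit functions have bounded coefficients near any regular interior limit point that is not quasi-central, however large the penalty parameter becomes. For the outer loop we dispense with the merit function altogether. A variable can converge to its bound only if the steplengths have infinite sum, and this forces the limiting Newton step to vanish. The proofs use only elementary calculus.

Several ingredients have precedents. The lower bound for a backtracking step is the classical argument of Armijo [2]. Dividing a merit function by a growing penalty parameter to recover monotonicity is a standard device; see, for instance, Byrd, Gilbert and Nocedal [3]. Wächter and Biegler [9] showed that linesearch interior-point methods can converge to infeasible points. Byrd, Marazzi and Nocedal [4] and Sporre and Forsgren [8] relate false convergence to singular Jacobians and diverging multiplier steps, and their work is the closest in spirit to our outer loop argument. Our cycle involves neither of these phenomena.

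The copy of the 1997 report [1] available to us lacks several pages. These contain the penalty update formula, Assumptions A6.1–A6.2, and the statement of the outer loop theorem. We therefore list all of our hypotheses explicitly, and we cannot certify that those of our Theorem 5.2 coincide with those in [1]. We have not examined the later journal version.

## 2 The problem and the perturbed KKT conditions

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be twice differentiable, and consider

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge 0. \tag{2.1}$$

Write $v=(x,y,z)$ and $u=(x,z)$. The Lagrangian is $\ell(u,y)=f(x)+h(x)^Ty-x^Tz$. With $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$, put

$$F_\mu(v)=\begin{pmatrix}\nabla f(x)+\nabla h(x)y-z\\ h(x)\\ XZe-\mu e\end{pmatrix},\qquad F=F_0 .$$

**Definition 2.1** *The point $v$ is*

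- *a KKT point if $F(v)=0$ and $u\ge0$;*
- *interior if $u>0$;*
- *quasi-central for $\mu>0$ if it is interior, $h(x)=0$ and $XZe=\mu e$;*
- *regular if $F'$ is continuous at $v$ and $F'(v)$ is nonsingular.*

The Newton step $\Delta v$ solves $F'(v)\Delta v=-F_\mu(v)$. It depends continuously on $(v,\mu)$ at a regular point. Its last two block equations are

$$\nabla h(x)^T\Delta x=-h(x),\qquad z_i\Delta x_i+x_i\Delta z_i=\mu-x_iz_i\quad(i=1,\dots,n). \tag{2.2}$$

## 3 The merit function and the Newton direction

For $\mu>0$ and $u>0$, the merit function of [1] is

$$M(u,y;\rho)=\ell(u,y)+\rho\,\Phi(u),\qquad 
\Phi(u)=\tfrac12\|h(x)\|^2+\sum_{i=1}^n\Big(x_iz_i-\mu-\mu\ln\frac{x_iz_i}{\mu}\Big).$$

We have shifted $\Phi$ by a constant so that $\Phi\ge0$. This does not affect the algorithm. Observe that $\Phi\to\infty$ when some product $x_iz_i$ tends to zero.

Deviation from quasi-centrality is measured by

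$$D_\mu(u)=\|h(x)\|^2+\sum_{i=1}^n\frac{(x_iz_i-\mu)^2}{x_iz_i},$$

which vanishes exactly at quasi-central points. For $d=(\Delta x,\Delta z)$, equations (2.2) give the descent identity of [1]:

$$\nabla\Phi(u)^Td=h(x)^T\nabla h(x)^T\Delta x+\sum_{i=1}^n\Big(1-\frac{\mu}{x_iz_i}\Big)(z_i\Delta x_i+x_i\Delta z_i)=-D_\mu(u). \tag{3.1}$$

## 4 The linesearch algorithm

We number all Newton iterations consecutively and let $\mu_k>0$ be the parameter in force at iteration $k$. We abbreviate $D_k=D_{\mu_k}(u_k)$ and denote by $\lambda_k$ the multiplier placed in the merit function.

**Algorithm 4.1** Take an interior point $v_0$ and $\beta,p,\gamma\in(0,1)$. For $k=0,1,\dots$ perform the following steps.

**Step 1.** Solve $F'(v_k)\Delta v_k=-F_{\mu_k}(v_k)$, and put $d_k=(\Delta x_k,\Delta z_k)$.

**Step 2.** With $\tau_k\in(0,1)$ and $\hat\alpha_k=\sup\{\alpha:u_k+\alpha d_k\ge0\}$, put $\tilde\alpha_k=\min(1,\tau_k\hat\alpha_k)$.

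**Step 3.** Put $\hat\rho_k=\nabla_u\ell(u_k,\lambda_k)^Td_k/D_k$, and select $\rho_k=\hat\rho_k+c_k$ with $c_k>0$. By (3.1),

$$\nabla_uM(u_k,\lambda_k;\rho_k)^Td_k=-c_kD_k. \tag{4.1}$$

**Step 4.** Let $\alpha_k$ be the first of the numbers $\alpha=p^t\tilde\alpha_k$, $t=t_0,t_0+1,\dots$, for which

$$M(u_k+\alpha d_k,\lambda_k;\rho_k)\le M(u_k,\lambda_k;\rho_k)-\beta\alpha c_kD_k. \tag{4.2}$$

**Step 5.** Put $v_{k+1}=v_k+\alpha_k\Delta v_k$. Keep $\mu_{k+1}=\mu_k$ unless

$$D_{\mu_k}(u_{k+1})\le\gamma\mu_k, \tag{4.3}$$

in which case a new parameter is chosen.

The *inner loop* is this iteration with $\mu$ fixed and test (4.3) switched off. We consider infinite sequences for which all steps are defined.

**Remark 4.1** The algorithm of [1] has $\lambda_k=y_k$, whereas its convergence proof proceeds as if $\lambda_k$ were constant. We allow either choice. We also allow both $t_0=1$, as printed in [1], and the customary $t_0=0$.

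## 5 Global convergence

### 5.1 Assumptions and a steplength bound

For the inner loop we impose two safeguards.

**A5.1:** $\tau_k\ge\tau>0$ and $c_k\ge c>0$ for all $k$.

**A5.2:** The sequence $\{\rho_k\}$ is positive and nondecreasing.

For example, they hold if $\tau_k\ge0.8$, as in the implementation of [1], and $\rho_k=\max(\rho_{k-1},\hat\rho_k+c)$ with $\rho_{-1}>0$. The proof in [1] likewise relies on $\tilde\alpha_k$ and $c_k$ staying away from zero. No upper bound on $\rho_k$ is assumed.

**Lemma 5.1** *Assume A5.1. Let the inner loop iterates converge, along an index set $K$, to a regular interior point $v^*$ with $D_\mu(u^*)>0$. Then on $K$ the ratios $\rho_k/c_k$ are bounded and the steplengths $\alpha_k$ are bounded away from zero.*

**Proof.** On $K$ the vectors $d_k$ and $\lambda_k$ converge and $D_k\to D_\mu(u^*)>0$, so $\hat\rho_k$ is bounded. Hence $\rho_k/c_k=1+\hat\rho_k/c_k$ is bounded. It follows that the functions

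$$\psi_k=M(\cdot,\lambda_k;\rho_k)/c_k,\qquad k\in K,$$

are linear combinations, with bounded coefficients, of the fixed $C^1$ functions $f-x^Tz,\ h_1,\dots,h_m,\ \Phi$. Their gradients are therefore equicontinuous at $u^*$.

By (4.1), $\nabla\psi_k(u_k)^Td_k=-D_k$. Since $\beta<1$, there is an $\varepsilon\in(0,1]$ such that, for all large $k\in K$ and all $\alpha\in[0,\varepsilon]$,

$$u_k+\alpha d_k>0\qquad\text{and}\qquad\nabla\psi_k(u_k+\alpha d_k)^Td_k\le-\beta D_k .$$

The first inequality gives $\tilde\alpha_k\ge\tau\varepsilon$. Integrating the second shows that every $\alpha\le\varepsilon$ satisfies (4.2). Thus $\alpha_k\ge p\tau\varepsilon$. $\diamond$

### 5.2 Convergence of the two loops

The multiplier update that follows the $k$th linesearch raises the merit function by at most

$$\delta_k=\max\{0,\ (\lambda_{k+1}-\lambda_k)^Th(x_{k+1})\}.$$

**Theorem 5.1** (Inner loop) *Fix $\mu>0$ and assume A5.1–A5.2. Suppose that the inner loop satisfies one of the following conditions:*

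*(a) $v_{k+1}-v_k\to0$;*

*(b) $\sum_k\delta_k<\infty$ and, for some index $j$, the sequence $\{M(u_k,\lambda_k;\rho_j)\}_k$ is bounded below.*

*Then every regular limit point $v^*$ of $\{v_k\}$ is quasi-central, that is,*

$$h(x^*)=0,\qquad X^*Z^*e=\mu e,\qquad x^*>0,\qquad z^*>0 .$$

**Proof.** Let $v_k\to v^*$ along $K$, and let $\Delta v^*$ be the Newton step at $v^*$.

*(a)* We first show that $v^*$ is interior. Suppose $x_i^*=0$. Then (2.2) gives $z_i^*\Delta x_i^*=\mu$, so $\Delta x_i^*>0$. Choose $C$ with $C\Delta x_i^*>\|\Delta v^*\|$ and put

$$V_k=\|v_k-v^*\|+Cx_{k,i}.$$

This sequence is positive and has infimum zero, so $V_{k+1}<\min(V_0,\dots,V_k)$ for infinitely many $k$. Along these indices $v_{k+1}\to v^*$, and hence $v_k\to v^*$ by (a). But then, for the large ones among them,

$$V_{k+1}-V_k\ge\alpha_k\big(C\Delta x_{k,i}-\|\Delta v_k\|\big)>0,$$

a contradiction. So $x^*>0$, and by symmetry $z^*>0$.

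If $D_\mu(u^*)>0$, then Lemma 5.1 and $\alpha_k\Delta v_k\to0$ give $\Delta v^*=0$. This means $F_\mu(v^*)=0$, which contradicts $D_\mu(u^*)>0$.

*(b)* Let $L$ be the lower bound in (b). For $k\ge j$ define the nonnegative numbers

$$\sigma_k=\rho_k-\rho_j,\qquad A_k=M(u_k,\lambda_k;\rho_j)-L+\sum_{i\ge k}\delta_i .$$

From (4.2) and the definition of $\delta_k$,

$$A_{k+1}+\sigma_k\Phi(u_{k+1})\le A_k+\sigma_k\Phi(u_k)-\beta\alpha_kc_kD_k. \tag{5.1}$$

We claim that

$$\{\Phi(u_k)\}_{k\in K}\text{ is bounded}\qquad\text{and}\qquad\alpha_kD_k\,c_k/\rho_k\to0. \tag{5.2}$$

If every $\sigma_k$ is zero, then $A_k$ decreases to a limit, and (5.2) follows because $\rho_j>0$ and $\ell(u_k,\lambda_k)$ is bounded on $K$. Otherwise $0<\sigma_k\le\sigma_{k+1}$ for large $k$. Divide (5.1) by $\sigma_k$, use $\sigma_k\le\rho_k$, and put $E_k=A_k/\sigma_k+\Phi(u_k)$ to obtain

$$0\le\Phi(u_{k+1})\le E_{k+1}\le E_k-\beta\alpha_kD_k\,c_k/\rho_k .$$

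This again yields (5.2).

The first assertion of (5.2) shows that $v^*$ is interior. By Lemma 5.1, the second is then possible only if $D_\mu(u^*)=0$. $\diamond$

**Remark 5.1** Condition (a) holds whenever the inner sequence converges. A fixed merit function that is bounded below, which is the setting of the argument in [1], satisfies (b) with $\delta_k=0$.

For $\lambda_k=y_k$, the series in (b) converges, for instance, if $h$ is affine and $\{\Delta y_k\}$ is bounded. Indeed, in that case $h(x_{k+1})=(1-\alpha_k)h(x_k)$, so $\delta_k\le\|\Delta y_k\|\,(\|h(x_k)\|-\|h(x_{k+1})\|)$.

The next theorem uses neither A5.1–A5.2 nor the preceding results. It holds for any positive steplengths that keep the iterates interior.

**Theorem 5.2** (Outer loop) *Suppose that $\mu_k\to0$ and that the sequence $\{v_k\}$ generated by Algorithm 4.1 converges to a regular point $v^*$. Then $v^*$ is a KKT point of (2.1).*

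**Proof.** We have $u^*\ge0$ and $\Delta v_k\to\Delta v^*=-F'(v^*)^{-1}F(v^*)$. The series $\sum\alpha_k\Delta v_k$ converges to $v^*-v_0$. It therefore suffices to prove that $\sum\alpha_k=\infty$, since then every component of $\Delta v^*$ must vanish.

Because $\mu_k\to0$, test (4.3) is passed infinitely often. As $(w-\mu)^2/w\ge w-2\mu$ for $w>0$, each pass gives $x_{k+1,1}z_{k+1,1}\le(2+\gamma)\mu_k$. Thus $x_1^*z_1^*=0$. The two factors are not both zero, since $F'(v^*)$ has no zero row. By the symmetry of the second equation in (2.2), we may suppose that $x_1^*=0<z_1^*$. That equation gives, for some constant $C>0$,

$$\frac{x_{k+1,1}}{x_{k,1}}=1+\alpha_k\Big(\frac{\mu_k}{x_{k,1}z_{k,1}}-1-\frac{\Delta z_{k,1}}{z_{k,1}}\Big)\ge1-C\alpha_k .$$

If $\sum\alpha_k$ were finite, a tail of the product $\prod(1-C\alpha_k)$ would converge to a positive number, and $x_{k,1}$ could not tend to zero. $\diamond$

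## 6 A cycling example

We now show that conditions (a) and (b) cannot both be omitted from Theorem 5.1. We take $\lambda_k=y_k$ and the values $\beta=10^{-4}$, $p=1/2$, $\tau_k=0.8$ given by the implementation in [1]. Let $\theta=1/2$ if $t_0=0$, and $\theta=1/4$ if $t_0=1$. With $n=m=1$ and $s=x-5$, define

$$f(x)=5x+\big(10\theta-\tfrac12\big)s^2,\qquad h(x)=\frac{10s}{\sqrt{\theta+(1-\theta)s^2}},\qquad\mu=24+\frac2\theta. \tag{6.1}$$

Both functions are analytic, $f$ is strongly convex, and

$$h'(x)=10\theta\,\big(\theta+(1-\theta)s^2\big)^{-3/2}>0 .$$

Thus the constraint gradient has full rank everywhere, and any curvature condition on its null space holds trivially. The unique solution $x=5$ satisfies the standard assumptions A2.1–A2.5 of [1]. Every interior point is regular, since $\det F'(v)=-x\,h'(x)^2$.

**Proposition 6.1** *For the data (6.1) and any penalty parameters $0\le\rho_k\le800$, the inner loop started at $(6,1,4)$ alternates between $(6,1,4)$ and $(4,-1,6)$. Neither point is quasi-central, and neither passes test (4.3).*

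**Proof.** The two points are $v=(5+s,\,s,\,5-s)$ with $s=\pm1$. At these points

$$h=10s,\qquad h'=10\theta,\qquad h''=-30\theta(1-\theta)s,\qquad xz=24 .$$

Hence $D_\mu=100+1/(6\theta^2)$ lies between $100$ and $103$, while $\gamma\mu<32$. This proves the last assertion.

The Newton system is

$$\begin{pmatrix}30\theta^2-10\theta-1&10\theta&-1\\10\theta&0&0\\5-s&0&5+s\end{pmatrix}\Delta v=\begin{pmatrix}-30\theta s\\-10s\\2/\theta\end{pmatrix},$$

and its solution is $\Delta v=-(s/\theta)(1,1,-1)^T$. So $\hat\alpha_k=6\theta\ge3/2$ and $\tilde\alpha_k=1$. The first trial steplength is $2\theta$, which replaces $s$ by $-s$. It remains to check that this trial is accepted.

We have

$$\nabla_u\ell^Td=-30-(5s+1)/\theta\in[-54,-14].$$

Therefore $-1<\hat\rho_k<0$ and $0<c_k<801$. The decrease demanded by (4.2) is thus less than $10^{-4}\cdot801\cdot103<9$.

The penalty term $\Phi$ and the product $xz$ take the same values at the two points. With the multiplier held at $y=s$, the merit function therefore changes by

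$$f(5-s)-f(5+s)+s\,\big(h(5-s)-h(5+s)\big)=-10s-20\le-10 .$$

Hence (4.2) holds. $\diamond$

The example does not depend on the precise penalty update. Since $\hat\rho_k\in(-1,0)$, it applies to any rule that starts from a value in $[0,800]$ and either keeps the current value or resets it to $\hat\rho_k+2$, the margin used in [1]. The constant choice $\rho_k=2$ satisfies A5.1–A5.2. In the example $\delta_k=20$ for all $k$, so each pair of multiplier updates exactly cancels the linesearch decreases of $30$ and $10$.

## 7 Summary and Concluding Remarks

The inner loop theorem of [1] fails as printed, even for bounded iterates with regular limit points. Under the safeguards A5.1–A5.2, its conclusion follows from one steplength bound when either condition (a) or condition (b) holds, and (b) contains the premises of the original proof.

The KKT property of a regular limit of the whole iteration sequence, as $\mu_k\to0$, depends only on the Newton equation and the exit test. We make no such claim for subsequential limits of the outer loop.

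The cycle occurs because the multiplier is moved without being tested. The linesearch of Gill, Murray, Saunders and Wright [6], in which the multiplier is a variable of the merit function, does not have this feature.
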